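# Exact Preconditioned Stochastic Gradient Langevin Dynamics with an Optimal Error Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioned Stochastic Gradient Langevin Dynamics (pSGLD) has two biases. One comes from time discretization, and limits the mean squared error (MSE) bound of Li, Chen, Carlson and Carin to order $T^{-2/3}$ after $T$ steps. The other comes from the memory of the RMSprop preconditioner, and does not vanish with the step size. We remove both. Gradients are recorded at randomly perturbed iterates, and the recent records become auxiliary variables of a Gibbs sampler. The posterior is then exactly invariant, for every step size and every preconditioner computed from these records. A step takes fewer than two minibatch gradients on average, and no Hessians or likelihood values. We prove a finite-time bound with no discretization term, which gives the optimal MSE rate $1/T$. Its leading constant is the asymptotic variance of the continuous-time preconditioned diffusion. The log-likelihood need only be locally Lipschitz with a known local bound, and the result covers feedforward and convolutional ReLU classifiers.

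## Introduction

Averaging a deep neural network over its posterior requires a sampler that works with minibatches and tolerates parameters of very different scales. Stochastic Gradient Langevin Dynamics (SGLD; Welling and Teh 2011) meets the first requirement. For the second, Li et al. (2016) added the RMSprop preconditioner (Tieleman and Hinton 2012). Their main theorem compares a weighted sample average $\hat\phi$ with the posterior mean $\bar\phi$. For step sizes $\epsilon_t$ and $S_T=\sum_{t\le T}\epsilon_t$, it reads

$$
\mathbb E(\hat\phi-\bar\phi)^2\le C\left(\sum_t\frac{\epsilon_t^2}{S_T^2}\,\mathbb E\|\Delta V_t\|^2+\frac1{S_T}+\frac{(\sum_t\epsilon_t^2)^2}{S_T^2}\right), \tag{1}
$$

where $\Delta V_t$ measures the gradient noise. The constant is unspecified, and the solution of a Poisson equation is assumed to have three controlled derivatives.

Two problems remain. (*i*) The last term of (1) is at least $S_T^2/T^2$, so no schedule makes the bound smaller than order $T^{-2/3}$. (*ii*) The analysis treats the preconditioner as a function of the current point, whereas RMSprop remembers earlier points. Rensmeyer and Niggemann (2024) showed that this changes the limiting distribution, even with full gradients and vanishing steps. A better guarantee therefore requires a change to the update.

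We give an update that has neither bias, and prove for it

$$
\mathbb E(\hat\phi-\bar\phi)^2\le \beta\left(\frac{\sigma_\phi^2}{S_T}+K\,\frac{\sum_t\epsilon_t^2}{S_T^2}\right).
$$

Here $\beta$ measures the initial distribution, $\sigma_\phi^2$ is the asymptotic variance of the ideal preconditioned diffusion, and $K$ is explicit. The last term of (1) is gone. The step sizes are arbitrary, and a constant step gives the optimal rate $1/T$. Only a moment condition on the first derivative of the Poisson solution is used.

## Related Work

The rate $T^{-2/3}$ for SGLD was established by Teh, Thiery and Vollmer (2016) and Chen, Ding and Carin (2015). Better rates are known for a fixed metric. Richardson–Romberg extrapolation gives $T^{-4/5}$ (Durmus et al. 2016). So does the noise correction of Ye et al. (2026), for $C^8$ potentials that are strongly convex outside a ball. Multilevel estimators reach or approach $1/T$ for smooth, strongly log-concave targets (Giles et al. 2016; Chada et al. 2023). There are also exact subsampling methods, which, like ours, use known bounds on the data terms (Bierkens, Fearnhead and Roberts 2019; Zhang, Cooper and De Sa 2020; Yuan and Wang 2024).

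The closest work is that of Chen, Chewi, Daskalakis and Rakhlin (2026). They implement the proximal sampler (Titsias and Papaspiliopoulos 2018; Lee, Shen and Tian 2021; Chen et al. 2022) with stochastic gradients. For a fixed metric, Hölder gradients, light-tailed noise and a Poincaré inequality, their results give the rate $1/T$ up to logarithms. Our acceptance test and the clipped interpolation in Algorithm 2 are adapted from their first-order rejection sampler. Related Poisson tests appear in exact simulation of diffusions (Beskos and Roberts 2005).

On the adaptive side, Hird, Maire and Negrea (2026) analyze a learned global preconditioner, and Rajpal, Leimkuhler and Jiang (2025) adapt a scalar step. Falk et al. (2026) allow position dependence but compute the divergence of the preconditioner. Zhang and Sutton (2011) and Şimşekli et al. (2016) build a metric from a window of samples that excludes the point being moved. Bou-Rabee, Carpenter and Marsden (2024) treat local tuning parameters as auxiliary variables. We combine the last two ideas.

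Thus the rate $1/T$ is not new for a fixed metric. To our knowledge, it is new for a local preconditioner with memory of past stochastic gradients, as is the explicit bound of Theorem 1. The proof uses forward and backward martingales in the manner of Lyons and Zheng (1988). Its leading term is a negative Sobolev norm, as in Kipnis and Varadhan (1986).

## Preliminaries

Given data $d_1,\dots,d_N$, the posterior on $\mathbb R^d$ is

$$
\rho(\theta)\propto p(\theta)e^{\ell(\theta)},\qquad \ell(\theta)=\sum_{i=1}^N\log p(d_i\mid\theta).
$$

Let $\bar g(\theta;\xi)$ be the mean of $\nabla\log p(d_i\mid\theta)$ over a random minibatch $\xi$. A gradient is set to zero where it does not exist. Minibatches are drawn independently, and $\mathbb E_\xi N\bar g(\theta;\xi)=\nabla\ell(\theta)$ for almost every $\theta$. Fix a radius $r>0$ and let $Q(y)=y+[-\pi r,\pi r]^d$.

**Assumption 1.** Each $\log p(d_i\mid\cdot)$ is locally Lipschitz, and $p$ is a product of positive log-concave functions of one coordinate. A measurable, locally bounded function $B$ is known such that $|N\bar g(x;\xi)|\le B(y)$ for all $x\in Q(y)$ and all $\xi$.

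Any other locally Lipschitz log-prior can be spread over the data terms, leaving $p\equiv1$. No limit is placed on the growth of $B$.

For a test function $\phi\in L^2(\rho)$ we use the estimator of Li et al.:

$$
\hat\phi=\frac1{S_T}\sum_{t=1}^T\epsilon_t\phi(\theta_t),\qquad \bar\phi=\int\phi\,d\rho,\qquad h=\phi-\bar\phi .
$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm, taken under $\rho$ for functions of $\theta$.

The Langevin diffusion with preconditioner $G(\theta)$ has generator $\mathcal L_G f=(2\rho)^{-1}\operatorname{div}(\rho G\nabla f)$. Its drift is $\frac12(G\nabla\log\rho+\Gamma)$, where $\Gamma=\operatorname{div}G$.

## Exact Preconditioned Stochastic Gradient Langevin Dynamics

A local preconditioner carries information about the current point. To preserve the posterior, the next move must account for that information. For RMSprop along the iterates this is intractable. It becomes explicit if the gradients are recorded at points whose law, given the current point, is known.

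We perturb the iterates with the density

$$
k(u)=\prod_{i=1}^d\frac1\pi\cos^2(u_i/2)\,\mathbf 1\{|u_i|\le\pi\}.
$$

It is $C^1$ and compactly supported. Its score $\nabla\log k=-(\tan(u_i/2))_i$ has mean zero and identity covariance, as does the score of the standard Gaussian.

A *record around $\theta$* is a pair $(y,\xi)$, consisting of a *probe* $y=\theta+r\eta$ with $\eta\sim k$ and an independent minibatch. At step $t$ we keep the last $m\ge1$ records,

$$
\omega_t=(y_j,\xi_j)_{j\in I_t},\qquad I_t=\{t-m+1,\dots,t\}.
$$

They determine a positive definite matrix $G_t$. Put $A_t=\epsilon_tG_t/2$ and $z_t=\theta_t+A_t^{1/2}\zeta_t$. The fresh noise $\zeta_t$ has density $k_0$, which is either $k$ or the standard Gaussian. Define

$$
f_t(x)=k_0\big(A_t^{-1/2}(z_t-x)\big)\prod_{j\in I_t}k\Big(\frac{y_j-x}{r}\Big),\qquad
\gamma_t\propto p f_t,\qquad \nu_t\propto\rho f_t . \tag{2}
$$

The next iterate is drawn from $\nu_t$. Algorithm 1 does this exactly, by rejection from $\gamma_t$, with $k_0=k$.

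> **Algorithm 1: Exact pSGLD with RMSprop**
>
> **Inputs:** step sizes $\epsilon_t>0$, damping $\lambda>0$, decay $\alpha\in[0,1)$, window $m$, radius $r$.
>
> **Initialize:** draw $\theta_1$, and independent records $j=2-m,\dots,0$ around it.
>
> **For** $t=1,\dots,T$:
>
> 1. Draw a record $(y_t,\xi_t)$ around $\theta_t$.
> 2. With element-wise operations, set
> $$V_t=(1-\alpha)\sum_{j\in I_t}\alpha^{t-j}\bar g(y_j;\xi_j)^2,\qquad G_t=\operatorname{diag}\frac1{\lambda_t+\sqrt{V_t}},$$
> where $\lambda_t=\max\{\lambda,\ 316\,d\,\epsilon_tB(y_t)^2\}$.
> 3. Draw $z_t=\theta_t+A_t^{1/2}\zeta_t$.
> 4. Draw $x\sim\gamma_t$ and $J\sim\mathrm{Poisson}(1/2)$. Draw $J$ independent copies of
> $$W=N\bar g\big(\theta_t+U(x-\theta_t);\xi\big)\cdot(x-\theta_t),\qquad U\sim\mathrm{Unif}[0,1].$$
> Accept $\theta_{t+1}=x$ with probability $\prod_{i\le J}(\frac12+2W_i)$. Otherwise repeat step 4.

Since $G_t$ is diagonal, $\gamma_t$ is a product of explicit one-dimensional log-concave densities. Sampling it needs no data, and we count cost in minibatch gradients. The window takes $O(md)$ memory.

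Two identities, not needed in the proofs, explain the link to Langevin dynamics. Let $s_t(x)=\sum_{j\in I_t}\nabla_x\log k((y_j-x)/r)$. For Gaussian $k_0$, integration by parts gives

$$
\mathbb E[\theta_{t+1}\mid\omega_t,z_t]=z_t+\frac{\epsilon_t}2G_t\int(\nabla\log\rho+s_t)\,d\nu_t .
$$

For independent records around $\theta$, differentiation under the integral gives $\mathbb E[G_ts_t(\theta)\mid\theta]=\operatorname{div}\mathbb E[G_t\mid\theta]$. The pull toward the probes therefore supplies $\Gamma$ on average, although $G_t$ is never differentiated.

## Exact pSGLD in Practice

We first bound the error of Algorithm 1, and then turn to variants.

### Finite-time Error Analysis

The smoothness assumption behind (1) is replaced by the following.

**Assumption 2.** There is a vector field $v\in L^2(\rho)$, called a *flow* for $\phi$, such that

$$
\int hf\,d\rho=\int v\cdot\nabla f\,d\rho\qquad\text{for all }f\in C^1_c(\mathbb R^d).
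$$

If $\mathcal L_G\psi=h$ weakly and $G\nabla\psi\in L^2(\rho)$, then $v=-\frac12G\nabla\psi$ is a flow. If $\rho$ has Poincaré constant $C_P$, the Riesz theorem gives every $\phi\in L^2(\rho)$ a flow with $\|v\|^2\le C_P\|h\|^2$.

The population version of the RMSprop preconditioner is

$$
G_*=\operatorname{diag}(1/b_i),\qquad b_i=\lambda+\sqrt{F_i},\qquad F_i(\theta)=\mathbb E\,\bar g_i(\theta+r\eta;\xi)^2 .
$$

With independent $\theta\sim\rho$ and $\eta\sim k$, define

$$
\sigma_\phi^2=4\int v^\top G_*^{-1}v\,d\rho,\qquad
K_0=2\|h\|^2+\frac{2m^3}{r^2}\|v\|^2,\qquad
K_1=1264\,d\;\mathbb E\big[B(\theta+r\eta)^2|v(\theta)|^2\big].
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let the step sizes be any positive numbers, and let $\theta_1$ have density at most $\beta\rho$.*

*(a) Each step of Algorithm 1 uses fewer than $1.83$ minibatch gradients on average. If $\theta_1\sim\rho$, then $\theta_t\sim\rho$ for all $t$.*

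*(b) For every $T\ge1$, Algorithm 1 satisfies*

$$
\mathbb E(\hat\phi-\bar\phi)^2\le\beta\,\mathcal B,\qquad
\mathcal B=\frac{\sigma_\phi^2}{S_T}+(K_0+K_1)\frac{\sum_t\epsilon_t^2}{S_T^2}. \tag{3}
$$

*(c) More generally, let $G_t$ be any measurable positive definite function of $\omega_t$, take either choice of $k_0$, and draw $\theta_{t+1}$ from $\nu_t$. Then $\rho$ is again preserved, and*

$$
\mathbb E(\hat\phi-\bar\phi)^2\le\frac{\beta}{S_T^2}\sum_{t=1}^T\Big(4\epsilon_t\,\mathbb E_\rho\big[v(\theta_t)^\top G_t^{-1}v(\theta_t)\big]+K_0\epsilon_t^2\Big), \tag{4}
$$

*where $\mathbb E_\rho$ refers to the chain started from $\rho$.*

The proof is in Appendix A. When the constants are finite, any constant step gives MSE $O(1/T)$. Part (c) includes full-matrix and discontinuous rules.

To interpret the leading constant, let $\psi$ solve $\mathcal L_{G_*}\psi=h$ and take $v=-\frac12G_*\nabla\psi$. Then

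$$
\sigma_\phi^2=\int\nabla\psi^\top G_*\nabla\psi\,d\rho ,
$$

which is the asymptotic variance of the diffusion with preconditioner $G_*$, run in continuous time with full gradients and the exact $\Gamma$. It does not depend on $\alpha$ or $m$.

Theorem 1 uses the minibatches only as an unbiased gradient oracle. In that model its rate is optimal, by a standard two-point argument (Appendix B).

**Proposition 2.** *Let $d=1$, $p=\mathcal N(0,\sigma^2)$, $\phi(\theta)=\sin(\theta/\sigma)$ and $T\ge\max\{1,\sigma^2B^2\}$, where $B>0$ is constant. Consider any estimator that makes at most $T$ oracle calls on average. There are a linear $\ell$ and an unbiased gradient oracle bounded by $B$ for which its MSE is at least $\sigma^2B^2/(40T)$.*

For these targets $\|v\|^2\le\sigma^2$. As a constant step and $r$ grow, (3) tends to at most $\beta(2+1264\sigma^2B^2)/T$. The dependence on $\sigma$, $B$ and $T$ thus matches when $\sigma B\ge1$.

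### Practical Techniques

**Removing the gradient bound.** The bound $B$ may be unavailable or pessimistic. The next variant needs no such bound and uses the untruncated RMSprop recursion. It gives up exactness for an error that can be made polynomially small in $T$.

> **Algorithm 2.** Run Algorithm 1 with a constant step $\epsilon$, Gaussian $k_0$, and two changes.
>
> - In step 2, use $\lambda_t=\lambda$ and $V_t=\alpha V_{t-1}+(1-\alpha)\bar g(y_t;\xi_t)^2$, starting from $V_{1-m}=0$.
> - In step 4, propose $x=\Psi(u)$ with $u\sim\mathcal N(0,I)$, where $\Psi$ is the coordinate-wise increasing map from $\mathcal N(0,I)$ to $\gamma_t$. For each copy of $W$, draw $s\sim\mathrm{Unif}[0,\pi/2]$ and $u_0\sim\mathcal N(0,I)$. Put $u_s=u\sin s+u_0\cos s$, and clip to $[-\frac14,\frac14]$ the variable
> $$W=\frac\pi2\,N\bar g(\Psi(u_s);\xi)\cdot\frac{d}{ds}\Psi(u_s).$$

Let $G_t^\circ$ be the windowed matrix of Algorithm 1 with $\lambda_t=\lambda$. Given $\Lambda\ge1$, let $q$ be the probability that

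$$
\epsilon\sup_{x\in Q(y_t),\,\xi}N^2\,\bar g(x;\xi)^\top G_t^\circ\,\bar g(x;\xi)>\frac1{80\Lambda}, \tag{5}
$$

when $\omega_t$ consists of independent records around one point $\theta\sim\rho$.

**Theorem 3.** *In the setting of Theorem 1, let $\phi$ be bounded; $B$ need not be known. Algorithm 2 uses fewer than $1.83$ minibatch gradients per step on average, and*

$$
\mathbb E(\hat\phi-\bar\phi)^2\le\beta\left[\frac{\sigma_\phi^2}{\epsilon T}+\frac{K_0}{T}+4\|\phi\|_\infty^2\,T\Big(e^{-\Lambda}+q+\frac{2\alpha^{m/2}}{\lambda}\sum_i\|b_i\|\Big)\right]. \tag{6}
$$

*Suppose also that $\alpha^m\le\frac14$, and that $\bar g_i(x;\xi)^2\le\kappa\, b_i(\theta)^2$ for all $i$ and $\xi$ whenever $|x-\theta|_\infty\le2\pi r$. Then, for any $D>0$, the step $\epsilon=(160\kappa N^2D\Lambda)^{-1}$ gives*

$$
q\le\rho\Big(\sum_ib_i>D\Big)+d\exp\Big(-\frac1{32\kappa(1-\alpha)}\Big). \tag{7}
$$

The proof is in Appendix C. For bounded gradients and any fixed $\alpha$, take $\Lambda$, $1/\epsilon$ and $m$ to be suitable multiples of $\log T$. Then $q=0$ and the MSE is $O(\log^3T/T)$. The corresponding Hessian-free bound of Li et al. retains a term $O((1-\alpha)^2/\alpha^3)$ for all $T$.

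**Burn-in.** The factor $\beta$ is finite for a uniform start on any box, but it may be large. Consider a preliminary run of Algorithm 1 with $m=1$ and constant step $\epsilon$. For that run put $H(\theta)=\frac2\epsilon\mathbb E[G_t^{-1}\mid\theta_t=\theta]+r^{-2}I$.

**Corollary 4.** *Suppose that $\operatorname{Var}_\rho f\le R\int\nabla f^\top H^{-1}\nabla f\,d\rho$ for all $f\in C_c^1$. Take at least $\frac{1+R}2\log(\beta T)$ preliminary steps, and then start Algorithm 1 with fresh records. For bounded $\phi$, the MSE is at most $2\mathcal B+\|\phi\|_\infty^2/T$.*

**Thinning.** Divide the run into consecutive blocks of at most $l$ steps. Keep the first sample of each block, weighted by the sum of the step sizes in that block.

**Corollary 5.** *The thinned average satisfies (3) and (4), with $2\|h\|^2$ in $K_0$ replaced by $(1+4l^2)\|h\|^2$.*

Both corollaries are proved in Appendix D.

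## Examples

We examine the bounds analytically in three settings. No numerical experiments are reported.

### A Gaussian Target

Let $\rho=\mathcal N(0,1)$ and $\phi(\theta)=\theta$, so that $v=1$. Take $G_t=1$, Gaussian $k_0$ and a constant step. Let $r\to\infty$, so that the probes have no effect. The stationary chain is then an autoregression with coefficient $(1+\epsilon/2)^{-1}$, and $T\cdot\mathrm{MSE}\to4/\epsilon+1$. The bound (4) gives $4/\epsilon+2$, so its leading factor $4$ is sharp.

### Coordinates of Unequal Scale

Let $\rho$ be a product of factors with Poincaré constant at most one. Suppose that $b_i\le1/i$ and that the conditions for (7) hold. Let $\phi_i$ depend only on coordinate $i$, with $|\phi_i|\le1$.

Each $\phi_i$ has a flow along its own coordinate, so $\sigma_{\phi_i}^2\le4/i$. With $D=\sum_{i\le d}1/i$, the leading terms of (6) sum over $i$ to $O(\kappa N^2\Lambda\log^2d/T)$. The same analysis with $G_t=I$ gives $O(\kappa N^2\Lambda d/T)$. Between these two upper bounds, the learned preconditioner gains a factor $d/\log^2d$. This parallels the gain of AdaGrad in optimization (Duchi, Hazan and Singer 2011).

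### Logistic Regression and Neural Networks

Consider a softmax classifier with $L$ dense or convolutional affine layers, separated by ReLU activations and optional max pooling. Let the prior be $\mathcal N(0,\sigma^2I)$. Logistic regression is the case $L=1$. These are the three model families tested by Li et al.

**Corollary 6.** *For every such model, data set and bounded measurable $\phi$, Assumptions 1 and 2 hold and $\sigma_\phi^2,K_0,K_1$ are finite. Hence Algorithm 1, with any constant step and a uniform start on a box, has MSE $O(1/T)$.*

The proof is in Appendix E. The constant depends on the model and the data, and may be exponentially large in their size.

## Conclusion

Treating the memory of a preconditioner as part of a Gibbs sampler removes both biases of pSGLD. The resulting bound has the optimal rate and the leading constant of the ideal diffusion, and it applies to nonsmooth networks. Exactness requires a finite window and a known local gradient bound. For bounded gradients, both can be dropped from the preconditioner at a logarithmic cost. We do not know whether the factor $m^3$ in $K_0$ is necessary, or how best to adapt the probe radius.

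## References

- Beskos, A., and Roberts, G. O. 2005. Exact simulation of diffusions. *Ann. Appl. Probab.* 15.
- Bierkens, J.; Fearnhead, P.; and Roberts, G. 2019. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.* 47.
- Bou-Rabee, N.; Carpenter, B.; and Marsden, M. 2024. GIST: Gibbs self-tuning for locally adaptive Hamiltonian Monte Carlo. arXiv:2404.15253.
- Caffarelli, L. A. 2000. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.
- Chada, N. K.; Leimkuhler, B.; Paulin, D.; and Whalley, P. A. 2023. Unbiased kinetic Langevin Monte Carlo with inexact gradients. arXiv:2311.05025.
- Chen, C.; Ding, N.; and Carin, L. 2015. On the convergence of stochastic gradient MCMC algorithms with high-order integrators. *NIPS*.
- Chen, F.; Chewi, S.; Daskalakis, C.; and Rakhlin, A. 2026. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
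- Chen, Y.; Chewi, S.; Salim, A.; and Wibisono, A. 2022. Improved analysis for a proximal algorithm for sampling. arXiv:2202.06386.
- Duchi, J.; Hazan, E.; and Singer, Y. 2011. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR* 12.
- Durmus, A.; Şimşekli, U.; Moulines, É.; Badeau, R.; and Richard, G. 2016. Stochastic gradient Richardson–Romberg Markov chain Monte Carlo. *NIPS*.
- Falk, A.; Nagler, L.; Habring, A.; and Pock, T. 2026. Time-inhomogeneous preconditioned Langevin dynamics. arXiv:2605.06091.
- Giles, M. B.; Majka, M. B.; Szpruch, L.; Vollmer, S.; and Zygalakis, K. 2016. Multilevel Monte Carlo methods for the approximation of invariant measures of stochastic differential equations. arXiv:1605.01384.
- Hird, M.; Maire, F.; and Negrea, J. 2026. A non-asymptotic analysis for learning and applying a preconditioner in MCMC. arXiv:2602.10714.
- Kipnis, C., and Varadhan, S. R. S. 1986. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104.
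- Lee, Y. T.; Shen, R.; and Tian, K. 2021. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.
- Li, C.; Chen, C.; Carlson, D.; and Carin, L. 2016. Preconditioned stochastic gradient Langevin dynamics for deep neural networks. *AAAI*. arXiv:1512.07666.
- Lyons, T. J., and Zheng, W. 1988. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.
- Rajpal, R.; Leimkuhler, B.; and Jiang, Y. 2025. Adaptive stepsizing for stochastic gradient Langevin dynamics in Bayesian neural networks. arXiv:2511.11666.
- Rensmeyer, T., and Niggemann, O. 2024. On the convergence of locally adaptive and scalable diffusion-based sampling methods for deep Bayesian neural network posteriors. arXiv:2403.08609.
- Şimşekli, U.; Badeau, R.; Cemgil, A. T.; and Richard, G. 2016. Stochastic quasi-Newton Langevin Monte Carlo. *ICML*.
- Teh, Y. W.; Thiery, A. H.; and Vollmer, S. J. 2016. Consistency and fluctuations for stochastic gradient Langevin dynamics. *JMLR* 17.
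- Tieleman, T., and Hinton, G. 2012. Lecture 6.5, RMSprop. *Neural Networks for Machine Learning*.
- Titsias, M. K., and Papaspiliopoulos, O. 2018. Auxiliary gradient-based sampling algorithms. *JRSS B* 80.
- Welling, M., and Teh, Y. W. 2011. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*.
- Ye, X.; Wang, Y.; Lin, G.; and Kong, C. X. 2026. Nonconvex stochastic gradient sampling at second order accuracy via noise correction. arXiv:2612.02923.
- Yuan, W., and Wang, G. 2024. Markov chain Monte Carlo without evaluating the target: an auxiliary variable approach. arXiv:2406.05242.
- Zhang, R.; Cooper, A. F.; and De Sa, C. 2020. Asymptotically optimal exact minibatch Metropolis–Hastings. arXiv:2006.11677.
- Zhang, Y., and Sutton, C. 2011. Quasi-Newton methods for Markov chain Monte Carlo. *NIPS*.

# Supplementary Material

## A. Proof of the main theorem

### The acceptance test

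**Lemma 7.** *Suppose that, given the proposal $x$, the copies of $W$ lie in $[-\frac14,\frac14]$ and have mean $w(x)$. Then step 4 returns a draw from the density proportional to $\gamma_te^{w}$. It uses at most $\sqrt e/2<0.83$ copies on average.*

*Proof.* Given $x$, the acceptance probability is

$$
\mathbb E\big(\tfrac12+2w(x)\big)^J=e^{w(x)-1/4}\ge e^{-1/2}.
$$

This identifies the output law. The attempts are independent and identically distributed, and each uses $1/2$ copy on average. Wald's identity gives the cost. ∎

In Algorithm 1, both $x$ and $\theta_t$ lie in $Q(y_t)$ and in $z_t+A_t^{1/2}[-\pi,\pi]^d$. The segment between them therefore lies in $Q(y_t)$, and

$$
W^2\le B(y_t)^2\cdot4\pi^2d\,\frac{\epsilon_t}{2\lambda_t}\le\frac{2\pi^2}{316}<\frac1{16}.
$$

By polar coordinates about $\theta_t$, for almost every $x$ the identity $\mathbb E_\xi N\bar g=\nabla\ell$ holds almost everywhere on this segment. Since $\ell$ is locally Lipschitz, $w(x)=\ell(x)-\ell(\theta_t)$. By Lemma 7, the law of $\theta_{t+1}$ given the entire past is $\nu_t$. Adding the gradient at $y_t$ gives the cost in (a). Algorithm 1 is thus a special case of the chain in (c), which we now study.

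### Invariance

Let $\Pi_t$ be the following law of $(\theta,\omega,z)$. Draw $\theta\sim\rho$, then $m$ independent records $\omega$ around $\theta$, and then $z=\theta+A_t(\omega)^{1/2}\zeta$ with an independent $\zeta\sim k_0$. Because $A_t$ depends only on $\omega$, the conditional law of $\theta$ given $(\omega,z)$ is the measure $\nu_t$ of (2).

Suppose that $\theta_t\sim\rho$ and that, given $\theta_t$, the $m-1$ retained records are independent records around $\theta_t$. Steps 1–3 then produce the law $\Pi_t$, and step 4 resamples one of its conditionals. Hence

$$
(\theta_t,\omega_t,z_t)\sim\Pi_t,\qquad(\theta_{t+1},\omega_t,z_t)\sim\Pi_t . \tag{8}
$$

Deleting $z_t$ and the oldest record gives the hypothesis at time $t+1$. The hypothesis holds at $t=1$ if $\theta_1\sim\rho$, so invariance follows by induction.

An initial density at most $\beta\rho$ multiplies the expectation of a nonnegative path functional by at most $\beta$. We may therefore assume that $\theta_1\sim\rho$, and that the right side of (4) is finite.

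### An identity for the scores

On the set $\{f_t>0\}$, define

$$
a_j(x)=v(x)\cdot\nabla_x\log k\Big(\frac{y_j-x}r\Big),\qquad
c_t(x)=v(x)\cdot\nabla_x\log k_0\big(A_t^{-1/2}(z_t-x)\big),
$$

$$
e_t=h-c_t-\sum_{j\in I_t}a_j=h-v\cdot\nabla\log f_t .
$$

The function $f_t$ belongs to $C_c^1$. It is nonnegative, so its gradient vanishes wherever it does. Applying Assumption 2 to $f_t$ gives

$$
\int e_t\,d\nu_t=0 . \tag{9}
$$

Under $\Pi_t$, the point $\theta$, the noise $\zeta$, the probe noises and the minibatches are independent. Both kernels have centered scores with identity covariance. Thus $c_t$ is centered given $(\theta,\omega)$, and $a_j$ is centered given $\theta$ and the other records. It follows that $h$, $c_t$ and the $a_j$ are mutually orthogonal in $L^2(\Pi_t)$, with

$$
\|a_j\|^2=\frac{\|v\|^2}{r^2},\qquad
\|c_t\|^2=\frac2{\epsilon_t}\,\mathbb E_\rho\big[v(\theta_t)^\top G_t^{-1}v(\theta_t)\big]. \tag{10}
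$$

### Forward and backward martingales

Let $X=\sum_t\epsilon_th(\theta_t)=S_T(\hat\phi-\bar\phi)$. We start from

$$
2X=\sum_t\epsilon_t\big[h(\theta_t)+h(\theta_{t+1})\big]-\sum_t\epsilon_t\big[h(\theta_{t+1})-h(\theta_t)\big]. \tag{11}
$$

Record $j$ is in the window from step $t_j=\max\{1,j\}$ to step $n_j=\min\{T,j+m-1\}$. For $t_j\le t\le n_j$, put

$$
P_j=\sum_{s=t_j}^{n_j}\epsilon_s,\qquad
w_{j,t}=\sum_{s=t+1}^{n_j}\epsilon_s-\sum_{s=t_j}^{t-1}\epsilon_s .
$$

Comparing the coefficients of each $a_j(\theta_t)$ shows that

$$
\sum_{t=t_j}^{n_j}\epsilon_t\big[a_j(\theta_t)+a_j(\theta_{t+1})\big]
=P_j\big[a_j(\theta_{t_j})+a_j(\theta_{n_j+1})\big]
+\sum_{t=t_j}^{n_j}w_{j,t}\big[a_j(\theta_{t+1})-a_j(\theta_t)\big]. \tag{12}
$$

Let $u_t$ be the function $\sum_{j\in I_t}w_{j,t}a_j-\epsilon_th$ minus its $\nu_t$-mean. The mean cancels in $u_t(\theta_{t+1})-u_t(\theta_t)$. Substitute $h=e_t+c_t+\sum_ja_j$ into the first sum of (11), and apply (12). This gives $2X=M^++M^-$, where

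$$
M^+=\sum_jP_ja_j(\theta_{t_j})+\sum_t\epsilon_tc_t(\theta_t)+\sum_t(\epsilon_te_t+u_t)(\theta_{t+1}),
$$

$$
M^-=\sum_jP_ja_j(\theta_{n_j+1})+\sum_t\epsilon_tc_t(\theta_{t+1})+\sum_t(\epsilon_te_t-u_t)(\theta_t).
$$

View the run as a Markov chain in which each move adds or deletes one variable. It starts from $\theta_1$ alone and adds the initial records one at a time. Step $t$ then consists of six moves:

1. add record $t$;
2. add $z_t$;
3. delete $\theta_t$;
4. add $\theta_{t+1}$;
5. delete $z_t$;
6. delete the oldest record.

After step $T$, the remaining records are deleted one at a time. The Markov property holds because $\nu_t$ depends only on $(\omega_t,z_t)$.

The three kinds of term in $M^+$ correspond to the additions of record $j$, of $z_t$ and of $\theta_{t+1}$. Each is a function of the state just after its addition. By (8), (9) and the centering of the scores, each has mean zero given the state just before. The terms are therefore martingale differences, and so are orthogonal.

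The terms of $M^-$ correspond to the deletions of record $j$, of $z_t$ and of $\theta_t$. Each is a function of the state just before its deletion. For the same reasons, each has mean zero given the state just after. A reversed Markov chain is Markov, so these terms are orthogonal too.

### Summing the variances

We have $\|X\|^2\le\frac12(\|M^+\|^2+\|M^-\|^2)$. By (8) and the parallelogram law,

$$
\|X\|^2\le\frac{\|v\|^2}{r^2}\sum_jP_j^2+\sum_t\big(\epsilon_t^2\|c_t\|^2+\epsilon_t^2\|e_t\|^2+\|u_t\|^2\big).
$$

Conditional centering cannot increase an $L^2$ norm. Orthogonality under $\Pi_t$ therefore gives

$$
\|e_t\|^2=\|h\|^2+\|c_t\|^2+m\frac{\|v\|^2}{r^2},\qquad
\|u_t\|^2\le\epsilon_t^2\|h\|^2+\frac{\|v\|^2}{r^2}\sum_{j\in I_t}w_{j,t}^2 .
$$

Hence

$$
\|X\|^2\le2\sum_t\epsilon_t^2\big(\|c_t\|^2+\|h\|^2\big)+\frac{\|v\|^2}{r^2}\sum_j\Big[P_j^2+\sum_{t=t_j}^{n_j}(\epsilon_t^2+w_{j,t}^2)\Big].
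$$

Since $\epsilon_t+|w_{j,t}|\le P_j$, the bracket is at most $(m+1)P_j^2$. Each record lasts at most $m$ steps, and each step has $m$ records. The Cauchy–Schwarz inequality thus gives $\sum_jP_j^2\le m^2\sum_t\epsilon_t^2$. Using (10) and $m^2(m+1)\le2m^3$, we obtain (4).

For Algorithm 1, (8) gives $\mathbb E[V_{t,i}\mid\theta_t]=(1-\alpha^m)F_i(\theta_t)$. By Jensen's inequality,

$$
\mathbb E[G_t^{-1}\mid\theta_t]\preceq G_*(\theta_t)^{-1}+316\,d\,\epsilon_t\,\mathbb E[B(y_t)^2\mid\theta_t]\,I. \tag{13}
$$

Substituting this into (4) proves (3). ∎

## B. Proof of Proposition 2

Let $\delta=(6T)^{-1/2}$ and $\ell_\pm(\theta)=\pm B\delta\theta$. The oracle returns $B\xi$, where $\xi\in\{-1,1\}$ has mean $\pm\delta$. The posteriors are $\mathcal N(\pm\sigma^2B\delta,\sigma^2)$. Thus $\bar\phi=\pm\Delta$ with $\Delta=e^{-1/2}\sin(\sigma B\delta)$.

One call contributes Kullback–Leibler divergence $\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2$. By Wald's identity, the divergence between the two transcripts is at most $3T\delta^2=\frac12$. By Pinsker's inequality, the two laws of the output overlap in mass at least $\frac12$.

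Since $\frac12[(x-\Delta)^2+(x+\Delta)^2]\ge\Delta^2$ for every $x$, one of the two MSEs is at least $\Delta^2/2$. Finally, $(\sigma B\delta)^2\le\frac16$ gives $\sin^2(\sigma B\delta)\ge0.94(\sigma B\delta)^2$. Therefore

$$
\frac{\Delta^2}2\ge\frac{0.94\,\sigma^2B^2}{12eT}\ge\frac{\sigma^2B^2}{40T}.\qquad∎
$$

## C. Proof of Theorem 3

The cost follows from Lemma 7. As before, we may assume that $\theta_1\sim\rho$.

Call the chain of Theorem 1(c) with matrix $G_t^\circ$ and Gaussian $k_0$ the *reference chain*. It satisfies (13) without the last term, so its MSE is at most $\sigma_\phi^2/(\epsilon T)+K_0/T$.

Couple it to Algorithm 2 maximally, one draw at a time. The probability that the paths separate is at most the sum of the total variation distances between their conditional laws, averaged over the reference history. Separation adds at most $4\|\phi\|_\infty^2$ to the squared error. The conditional laws differ for two reasons.

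**Clipping.** Fix a history on which (5) fails. The untruncated matrix satisfies $G_t\preceq G_t^\circ$, so the same upper bound holds for it.

We use the one-dimensional case of the contraction theorem of Caffarelli (2000): if a probability density is a log-concave function times a Gaussian density of variance $a$, then the increasing map to it from $\mathcal N(0,1)$ is $\sqrt a$-Lipschitz. This gives $0\le\Psi_i'\le\sqrt{(A_t)_{ii}}$. Also, $\Psi$ takes its values in $Q(y_t)$.

For fixed $s$, the vectors $u_s$ and $du_s/ds$ are independent standard Gaussians. Given $(s,u_s,\xi)$, the unclipped $W$ is therefore a centered Gaussian. Its variance is at most

$$
\frac{\pi^2}4\cdot\frac12\cdot\frac1{80\Lambda}\le\tau^2:=\frac1{64\Lambda}.
$$

Let $w$ and $\tilde w$ be the conditional means, given $u$, of the unclipped and clipped variables. Since $\Psi(u_s)$ has a density, the fundamental theorem of calculus gives $w=\ell(\Psi(u))-\int\ell\,d\gamma_t$ almost surely. Thus $\nu_t\propto\gamma_te^w$. By Lemma 7, the output density is proportional to $\gamma_te^{\tilde w}$.

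A standard Gaussian $Z$ satisfies $\mathbb E(|Z|-a)_+^2\le e^{-a^2/2}$ for $a\ge0$. Together with Jensen's inequality, this gives

$$
\|w-\tilde w\|\le\tau e^{-1/(64\tau^2)}=\tau e^{-\Lambda},\qquad
\mathbb Ee^{2w}\le e^{2\tau^2},\qquad \mathbb Ee^w\ge1 .
$$

The total variation distance between the output and $\nu_t$ is therefore at most

$$
\frac{\mathbb E|e^w-e^{\tilde w}|}{\mathbb Ee^w}\le\|w-\tilde w\|\,\big(e^{2\tau^2}+e^{1/2}\big)^{1/2}\le e^{-\Lambda}.
$$

By (8), the event (5) has probability $q$ under the reference chain. Clipping contributes at most $e^{-\Lambda}+q$ per step.

**Records older than the window.** Write $(G_t^{-1})_{ii}=(1+\delta_i)((G_t^\circ)^{-1})_{ii}$. The omitted part of $V_{t,i}$ is nonnegative, with mean at most $\alpha^m\int F_i\,d\rho$. Subadditivity of the square root gives

$$
\delta_i\ge0,\qquad\|\delta_i\|\le\alpha^{m/2}\|b_i\|/\lambda .
$$

Put $A_t^\circ=\epsilon G_t^\circ/2$ and $\chi(x)=\exp\big(-\frac12\sum_i\delta_ix_i^2/(A_t^\circ)_{ii}\big)\le1$. Replacing $G_t^\circ$ by $G_t$ reweights the law of $z_t$ by $\chi(z_t-\theta_t)$. It reweights $\nu_t(dx)$ by $\chi(z_t-x)$.

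Reweighting a law $P$ by $0<\chi\le1$ moves it by at most $\mathbb E_P(1-\chi)$ in total variation, because both laws dominate $\chi P$. By (8), the vectors

$$
\zeta=(A_t^\circ)^{-1/2}(z_t-\theta_t),\qquad\zeta'=(A_t^\circ)^{-1/2}(z_t-\theta_{t+1})
$$

are each standard Gaussian under the reference chain. By the Cauchy–Schwarz inequality, the contribution per step is at most

$$
\frac12\sum_i\mathbb E\big[\delta_i(\zeta_i^2+\zeta_i'^2)\big]\le\sqrt3\sum_i\|\delta_i\| .
$$

Adding both contributions over $T$ steps proves (6).

**The bound on $q$.** Condition on $\theta$, and let $V_i^\circ$ be the windowed average. We show that $\lambda+\sqrt{V_i^\circ}\ge b_i/2$ with high probability. This is automatic if $\sqrt{F_i}\le\lambda$, so assume otherwise. Then $b_i^2\le4F_i$.

The variable $V_i^\circ$ is a weighted sum of independent variables $Y\ge0$, each with mean $F_i$ and second moment at most $4\kappa F_i^2$. The weights sum to at least $\frac34$, and their squares sum to at most $1-\alpha$. For $s\ge0$ we have $\mathbb Ee^{-sY}\le\exp(-s\mathbb EY+s^2\mathbb EY^2/2)$. Chernoff's bound gives

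$$
\mathbb P\big(V_i^\circ<F_i/4\mid\theta\big)\le\exp\Big(-\frac{(F_i/2)^2}{8\kappa(1-\alpha)F_i^2}\Big)=\exp\Big(-\frac1{32\kappa(1-\alpha)}\Big).
$$

Outside these events, $G_t^\circ\preceq2G_*(\theta)$. Every $x\in Q(y_t)$ satisfies $|x-\theta|_\infty\le2\pi r$. The left side of (5) is then at most $2\epsilon\kappa N^2\sum_ib_i(\theta)$, which is at most $1/(80\Lambda)$ when $\sum_ib_i(\theta)\le D$. A union bound proves (7). ∎

## D. Proofs of Corollaries 4 and 5

**Burn-in.** For $m=1$, the iterates form a reversible Markov chain with operator $\mathcal K^*\mathcal K$. Here $\mathcal K$ takes a function of $\theta$ to its conditional expectation given $(\omega,z)$ under $\Pi_t$.

By the assumed inequality and the Riesz theorem, every centered $h\in L^2(\rho)$ has a flow with $\int v^\top Hv\,d\rho\le R\|h\|^2$. Put $Y=c_t+a_t$. By (10), $Y$ is orthogonal to $h$ and $\|Y\|^2\le R\|h\|^2$. By (9), $Y$ and $h$ have the same conditional expectation given $(\omega,z)$. Hence

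$$
\|\mathcal Kh\|^2\le\Big\|\frac{Rh+Y}{1+R}\Big\|^2\le\frac R{1+R}\|h\|^2 .
$$

This extends the $\chi^2$ contraction of the proximal sampler (Chen et al. 2022). After $n$ steps, the density $f$ with respect to $\rho$ satisfies

$$
\|f-1\|^2\le\beta\Big(\frac R{1+R}\Big)^{2n}\le\beta e^{-2n/(1+R)}\le\frac1T .
$$

Now use $f\le2+(f-1)^2/4$. The first part contributes at most $2\mathcal B$ by Theorem 1. The second contributes at most $\|\phi\|_\infty^2/T$. ∎

**Thinning.** Let $\mu_t=\epsilon_t+2\sum_s\epsilon_s$, where $s$ runs over the later steps of the block containing $t$. Identity (11) holds for the thinned sum with $\mu_t$ in place of $\epsilon_t$ in its second sum.

The only change in Appendix A is that $-\epsilon_th$ becomes $-\mu_th$ in $u_t$. By the Cauchy–Schwarz inequality, $\sum_t\mu_t^2\le4l^2\sum_t\epsilon_t^2$. This gives the stated constant. ∎

## E. Proof of Corollary 6

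The parameter derivatives of the logits grow at most like $(1+|\theta|)^{L-1}$, and the log-softmax has bounded gradient. Assumption 1 therefore holds with $B(y)=C(1+|y|)^{L-1}$. The constant is computable from the architecture, $N$, $r$ and the largest input norm.

Since $\ell\le0$, the posterior has all moments. It suffices to find a flow with $|v(\theta)|\le C(1+|\theta|)$. We adapt the classical proof of the Poincaré inequality on star-shaped domains. Below, $C$ may change from line to line.

For $0<s\le1$, let $\Phi_s$ multiply every weight by $s$ and the biases of layer $j$ by $s^j$. This multiplies the logits by $s^L$. The log-softmax is concave and nonpositive, so

$$
\ell(\Phi_s\theta)\ge s^L\ell(\theta)+(1-s^L)\ell(0)\ge\ell(\theta)+\ell(0).
$$

Also $|\Phi_s\theta|\le s|\theta|$, $|\partial_s\Phi_s\theta|\le L|\Phi_s\theta|/s$, and $\det\Phi_s=s^a$ for an integer $a$. In particular,

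$$
\rho(\theta)\le e^{-\ell(0)}e^{-(1-s^2)|\theta|^2/(2\sigma^2)}\rho(\Phi_s\theta).
$$

Let $s(\theta)$ be the largest $s\in\{1,\frac12,\frac14,\dots\}$ with $s|\theta|\le1$. Then

$$
\rho(\theta)\le Cs^{a+1}\rho(\Phi_s\theta)\qquad\text{for }s(\theta)\le s\le1 . \tag{14}
$$

For $s\ge\frac12$ this is immediate. For $s<\frac12$ we have $1/s\le2|\theta|$, and the Gaussian factor absorbs $(2|\theta|)^{a+1}$.

Take $f\in C_c^1$. Integrate its derivative along $s\mapsto\Phi_s\theta$, apply (14), and substitute $x=\Phi_s\theta$ for each fixed $s$. This gives

$$
\int\big|f(\theta)-f(\Phi_{s(\theta)}\theta)\big|\,d\rho\le C\int|x|\,|\nabla f(x)|\,d\rho(x).
$$

Let $c$ be the Lebesgue mean of $f$ on the unit ball. Splitting according to $s(\theta)=2^{-j}$ and applying (14) again gives

$$
\int\big|f(\Phi_{s(\theta)}\theta)-c\big|\,d\rho\le C\sum_{j\ge0}2^{-j}\int_{|x|\le1}|f-c|\,d\rho\le C\int|\nabla f|\,d\rho .
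$$

The last step is the $L^1$ Poincaré inequality on the unit ball, where $\rho$ is bounded above and below.

Since $h$ is bounded and centered, the two estimates imply

$$
\Big|\int hf\,d\rho\Big|\le C\|h\|_\infty\int(1+|x|)\,|\nabla f|\,d\rho .
$$

By the Hahn–Banach theorem, the functional $\nabla f\mapsto\int hf\,d\rho$ extends to vector fields in $L^1((1+|x|)\rho)$. The extension is represented by a bounded field $v_0$. Then $v=(1+|x|)v_0$ is the required flow. ∎
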